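\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hc}{\hat{\mathbf{c}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Margin/Complexity: when does $k$-means find its global optimum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin conditions were brought into quantization to obtain fast statistical rates. We show that they also decide when $k$-means can be solved exactly. On an arbitrary sample in a Hilbert space, Lloyd's algorithm with decreasing noise and a minimal cell size reaches a global minimizer in logarithmically many steps, with probability at least $e^{-CH}$. Here $H$ is the average inverse relative margin of the points, and $C$ depends only on $k$ and on the smallest cell weight. No bound on the dimension or on the data is assumed, and clusters may overlap. If a fraction $O(t^\alpha)$ of the points has margin below $t$, the number of restarts needed is bounded for $\alpha>1$, polynomial for $\alpha=1$ and subexponential for $\alpha<1$. The linear margin is the threshold: the problem is NP-hard for $\alpha<1$, and every margin profile with infinite slope at $0$ can encode the search for cliques of any fixed size. Finally, for any square integrable signal observed with nondegenerate Gaussian noise, the empirical risk minimizer is found in polynomial time, with an exponent controlled by the margin of the distribution.

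\medskip
\noindent\textbf{MSC:} 62H30, 68Q25, 68W20.\\
\textbf{Keywords:} $k$-means, quantization, margin condition, Lloyd's algorithm, annealing.
\end{abstract}

\section{Introduction}

Given points $X_1,\dots,X_n$ in a separable Hilbert space $\mathcal H$, the $k$-means problem asks for a codebook $\bc=(c_1,\dots,c_k)$ that minimizes the empirical distortion
\[
\hat R_{dist}(\bc)=\frac1n\sum_{a=1}^n\min_{j}\|X_a-c_j\|^2 .
\]
Statistical theory mostly deals with an exact minimizer $\hc$, whereas practitioners run Lloyd's algorithm \cite{Lloyd} a number of times and keep the best output. In the worst case the two are far apart. Finding $\hc$ is NP-hard for $k=2$ \cite{Aloise}. The algorithm of \cite{Inaba} takes time $n^{O(kd)}$ in dimension $d$, and the problem is W[1]-hard in $d$ for every fixed $k\ge2$ \cite{Bai}. In high dimension the known exact algorithms are exponential in $n$ (see \cite{Aman}). Approximation schemes exist for fixed $k$ \cite{KSS}, and for samples whose distortion curve has an elbow \cite{ORSS,ABS}, but they do not identify the optimal classification.

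The guarantees of exact solution in high dimension that we know of in the literature ask for an empty band between clusters. This holds for perturbation resilience \cite{AMM}, additive stability \cite{DVW}, center proximity \cite{DLS}, and the proximity condition of \cite{KK} when it is imposed on all points. A single point near a Voronoi boundary violates these assumptions. They therefore exclude large samples from overlapping populations, however small the overlap.

Levrard \cite{Levrard15,Levrard18} studied a softer notion of clusterability, modeled on the condition of Mammen and Tsybakov \cite{MT}. His margin condition requires the mass within distance $t$ of the optimal boundaries to be at most a small constant times $t$. It yields fast rates for $\hc$, and in \cite{Levrard18} it is combined with \cite{Tang} to compare the output of Lloyd's algorithm with $\hc$, up to some misclassified points. The same paper observes that optimal codebooks satisfy a linear bound of this kind by themselves, with a constant that is too large for its arguments.

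We show that for exact computation any constant will do, and that linearity is what matters. Our main result is a lower bound, valid for every sample, on the probability that a noisy Lloyd algorithm ends exactly at $\hc$. The bound involves the \emph{average} of the inverse margins, where the results above involve the worst one. It is polynomial under a linear margin. Under a standard hardness hypothesis, no algorithm is polynomial under a margin profile with infinite slope at $0$.

Perturbing the codebook with decreasing noise is an old heuristic, proposed by Zeger, Vaisey and Gersho \cite{ZVG} under the name of stochastic relaxation (see also \cite{Rose}). We are not aware of an earlier polynomial bound on its chance of reaching a global optimum. Our analysis adds up denoising errors across noise levels by a change of measure, a device borrowed from the study of diffusion samplers \cite{Chen}.

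Section \ref{sec:notation} defines a scale-free margin condition and shows how much of it follows from optimality alone. Section \ref{sec:algo} describes the algorithm and states the main theorem. Section \ref{sec:erm} transfers the margin of a distribution to the empirical minimizer. Section \ref{sec:lower} contains the hardness results. Proofs are gathered in Section \ref{sec:proofs}.

\section{Notation and margin condition}\label{sec:notation}

We assume that $k\ge2$ and that the sample has at least $k$ distinct points. Its empirical distribution is $P_n$, and $\|\bc\|^2=\sum_j\|c_j\|^2$. For a minimizer $\hc$ of $\hat R_{dist}$, let $C_1,\dots,C_k\subset\{1,\dots,n\}$ be the cells of a nearest-neighbor partition. The cells are nonempty, the codepoints are distinct, and $\hat c_j$ is the mean of the points of $C_j$ \cite[Theorem 4.1]{GL}. We set
\[
\hat B=\min_{i\ne j}\|\hat c_i-\hat c_j\|,\qquad \hat p_{min}=\min_j|C_j|/n .
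\]
For a distribution $P$, we write $R_{dist}$ for the distortion and $\mathcal M$ for the set of its minimizers. We let $B$ and $p_{min}$ be the infima over $\mathcal M$ of the distance between two codepoints and of the mass of an open Voronoi cell. The sample is deterministic, except in Section \ref{sec:erm}.

\begin{Def}[Relative margin]\label{def:margin}
Let $\bc$ have distinct codepoints, and let $d_1(x)\le d_2(x)$ be the two smallest of the distances $\|x-c_j\|$. The relative margin of $x$ and the mean inverse margin of the sample are
\[
s_\bc(x)=1-\frac{d_1(x)^2}{d_2(x)^2}\in[0,1],\qquad H(\bc)=\frac1n\sum_{a=1}^n\frac1{s_\bc(X_a)} .
\]
Let $\psi$ be a nondecreasing function. The sample satisfies a margin condition with profile $\psi$ if, for every minimizer $\hc$,
\[
P_n(s_{\hc}\le t)\le\psi(t),\qquad 0<t\le1/2 .
\]
\end{Def}

These quantities are invariant under similarities. They compare each point with its two nearest codepoints only, so that different clusters may live at different scales.

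\subsection{Some instances}

\noindent\textbf{The margin condition of \cite{Levrard18}.} Let $P$ be supported in a ball of radius $M$. The condition bounds by $Bp_{min}u/(128M^2)$ the mass within distance $u$ of the optimal bisecting hyperplanes, for small $u$. A point with relative margin at most $t$ is within $2M^2t/B$ of such a hyperplane. Hence $P(s_{\bc^*}\le t)\le p_{min}t/64$ for $\bc^*\in\mathcal M$ and small $t$. The profile is linear.

\medskip
\noindent\textbf{Stable samples.} Center proximity means that $d_2\ge\lambda d_1$ at every point, for some $\lambda>1$. It gives $H(\hc)\le\lambda^2/(\lambda^2-1)$. Unlike center proximity, a constant bound on $H(\hc)$ also tolerates, say, $\sqrt n$ points with margin $1/\sqrt n$.

\subsection{The margin that optimality provides}

For $a\in C_i$, define the relative radius $\rho_a=\|X_a-\hat c_i\|/\min_{j\ne i}\|\hat c_i-\hat c_j\|$.

\begin{prop}\label{prop:auto}
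Every minimizer $\hc$ of every sample has the following properties.
\begin{itemize}
\item[$i)$] $s_{\hc}(X_a)\ge1/n$ for all $a$.
\item[$ii)$] For all $\rho\ge0$, $H(\hc)\le|\{a:\rho_a>\rho\}|+4k^2(1+\rho)^2(1+\log n)$.
\item[$iii)$] $H(\hc)\le4k\sqrt n\,\bigl(1+\hat R_{dist}(\hc)^{1/2}/\hat B\bigr)$.
\end{itemize}
\end{prop}

The proof, in Section \ref{pf:auto}, is a discrete form of the perturbation argument of \cite[Proposition 4]{Levrard18}. Property $i)$ is known from the study of Hartigan's method \cite{TV}. Together with Fubini's theorem, it shows that under a margin condition with profile $\psi$,
\begin{equation}\label{eq:dini}
H(\hc)\le2+\int_{1/n}^{1/2}\frac{\psi(t)}{t^2}\,dt .
\end{equation}

\section{Convergence of the annealed Lloyd algorithm}\label{sec:algo}

Fix an integer $1\le m\le n$. A \emph{noisy Lloyd step} at level $\sigma>0$ turns a codebook $\bb$ into a random codebook $L_\sigma(\bb)$, as follows.
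\begin{enumerate}
\item Draw standard Gaussian vectors $G_1,\dots,G_k$ in the span of the sample, and real variables $\xi_1,\dots,\xi_k$ with density $e^{-|x|}/2$, all independent. Compute the scores
\[
D_j(a)=\|X_a-b_j\|^2-2\sigma\langle X_a-b_j,G_j\rangle+\sigma^2\xi_j .
\]
\item Let $S_j$ be the set of indices $a$ whose smallest score is $D_j(a)$. If $|S_j|<m$, replace $S_j$ by the $m$ indices with the smallest regrets $D_j(a)-\min_lD_l(a)$, breaking ties by index. The sets $S_j$ may then overlap.
\item Return the means of the sets $S_1,\dots,S_k$.
\end{enumerate}
The score is the squared distance to $b_j+\sigma G_j$, with $\|G_j\|^2$ replaced by a variable whose law does not depend on the dimension. The minimal size $m$ guards against vanishing cells, in the spirit of \cite{BBD}.

Let $\Delta$ be an upper bound on the diameter of the sample. The \emph{annealed Lloyd algorithm} starts from any $k$ points $\bb^{(0)}$ of the convex hull of the sample, and halves the noise at each step:
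\[
\bb^{(r)}=L_{\sigma_r}(\bb^{(r-1)}),\qquad\sigma_r=2^{1-r}\Delta,\qquad r\ge1 .
\]

\begin{thm}\label{thm:main}
Let $\hc$ be a minimizer of $\hat R_{dist}$, and assume that $p=m/n\le\hat p_{min}$. Let $T=\lceil\log_2(80kn^2\Delta/\hat B)\rceil$. Then, for every initialization,
\[
\Pb\bigl(\bb^{(r)}=\hc\ \text{ for all } r\ge T\bigr)\ \ge\ \exp\Bigl(-\frac{Ck}{p}\bigl(H(\hc)+\log k\bigr)\Bigr),
\]
where $C$ is an absolute constant.
\end{thm}

The proof is given in Section \ref{pf:main}. It uses no property of the distortion away from $\hc$. The minimizer need not be unique, and other local minimizers may be numerous and almost as good. Only one step of the algorithm, started \emph{at} $\hc$, has to be understood.

The noise cannot be removed, even under the margin condition of \cite{Levrard18} and for large $n$. If the sample is spread evenly over the four points $(\pm2,\pm1)$, then $(0,\pm1)$ is a suboptimal fixed point of Lloyd's algorithm.

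If one run succeeds with probability $\pi$, the best of $\lceil\pi^{-1}\log(1/\delta)\rceil$ independent runs is optimal with probability at least $1-\delta$. We call $\pi^{-1}$ the number of runs. Combining Theorem \ref{thm:main} with \eqref{eq:dini} gives three regimes.

\begin{cor}\label{cor:regimes}
Assume that the sample satisfies a margin condition with profile $At^\alpha$, and that $p\le\hat p_{min}$. Up to a factor depending only on $k$ and $p$, the number of runs is at most
\[
\exp\Bigl(\frac{CkA}{p(\alpha-1)}\Bigr)\ \text{ if }\alpha>1,\qquad
n^{CkA/p}\ \text{ if }\alpha=1,\qquad
\exp\Bigl(\frac{CkA\,n^{1-\alpha}}{p(1-\alpha)}\Bigr)\ \text{ if }0<\alpha<1 .
\]
\end{cor}

A run costs $O(nkdT)$ operations in $\mathbb R^d$, so the first regime gives an exact algorithm in nearly linear time. A sample given by its Gram matrix can be embedded in $\mathbb R^n$. If $\hat p_{min}$ is unknown, one may try all powers of two for $m$. For rational data, $T$ is polynomial in the input length. Polynomially many bits of each noise variable then suffice, since every comparison made by the algorithm concerns either identical data points or a variable with a suitably bounded density.

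Proposition \ref{prop:auto} turns Theorem \ref{thm:main} into statements with no margin assumption. Fix $k$ and $p$. By $ii)$, the number of runs is polynomial if all but $O(\log n)$ points have bounded relative radius. Next, suppose only that the sample has an elbow in the sense of \cite{ABS}: the optimal distortion with $k-1$ codepoints is at least $(1+\beta)\hat R_{dist}(\hc)$. Merging the two closest codepoints gives $\beta\hat R_{dist}(\hc)\le\hat B^2/4$. By $iii)$, for every fixed $\beta>0$, such samples are solved exactly with $2^{O(\sqrt n)}$ runs. This class of samples is NP-hard, as will be seen in Section \ref{sec:lower}.

\section{Margin of an empirical risk minimizer}\label{sec:erm}

We now let $X_1,\dots,X_n$ be i.i.d.\ with distribution $P$, and write $\hc_n$ for an empirical minimizer. To apply Theorem \ref{thm:main}, we need the margin of $\hc_n$ at all scales down to $1/n$. This is far below the usual size $n^{-1/2}$ of the fluctuations of $\hc_n$, and in infinite dimension no VC bound is available. The margin of $P$ is nevertheless inherited as soon as the observations contain some Gaussian noise.

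\begin{thm}\label{thm:erm}
Let $P$ be the distribution of $Y+Z$, where $\E\|Y\|^2<\infty$ and $Z$ is an independent centered Gaussian vector of $\mathcal H$ with injective covariance $\Sigma$. Then the margin slope
\[
\kappa=\sup_{\bc^*\in\mathcal M}\ \lim_{t\to0}\frac{P(s_{\bc^*}\le t)}{t}
\]
is well defined and finite, $p_{min}>0$, and for every $\varepsilon>0$,
\[
\Pb\Bigl(H(\hc_n)\le\Bigl(\frac{\kappa}{p_{min}}+\varepsilon\Bigr)\log n\Bigr)\longrightarrow1 .
\]
\end{thm}

The proof is in Section \ref{pf:erm}. The set $\mathcal M$ may be infinite, and no curvature of $R_{dist}$ is required.

\begin{cor}\label{cor:erm}
Assume that $P\|x\|^2<\infty$ and that the support of $P$ has more than $k$ points. Take $m=\lceil np_{min}/2\rceil$ and $\Delta=2\max_a\|X_a\|$, and stop each run after $\lceil3\log_2n\rceil$ steps. With probability tending to $1$, the number of runs needed to find an exact minimizer is at most
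\begin{itemize}
\item[$i)$] $e^{K\sqrt n}$, where $K$ depends on $P$ and $k$;
\item[$ii)$] $n^{2Ck\kappa/p_{min}^2+\varepsilon}$ for any fixed $\varepsilon>0$, if $P$ is as in Theorem \ref{thm:erm}.
\end{itemize}
\end{cor}

For an example, take a mixture of $k$ Gaussian distributions on $\mathcal H$, without truncation, with fixed weights, fixed distinct means and covariance $\tau^2\Sigma$. The exact minimizer is found in polynomial time for every $\tau>0$. When $\tau\to0$, the optimal codebooks approach the means, and $\kappa$, which is a Gaussian integral over the Voronoi faces (see \eqref{eq:face}), tends to $0$. The exponent in $ii)$ can thus be made arbitrarily small, although the components always overlap.

\section{Necessity of a linear margin}\label{sec:lower}

Let $\mathrm{KM}(\psi)$ be the following problem, with $k=2$. The input is a sample with rational coordinates, of total length $\mathcal L$. It is promised to satisfy a margin condition with profile $\psi$, with $\hat p_{min}\ge1/3$ for all minimizers. The output is an optimal partition.

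\begin{thm}\label{thm:lower}
There is an absolute constant $C'$ such that the following hold for all $\gamma\ge1$.
\begin{itemize}
\item[$i)$] Let $\psi(t)=At$ with $A\ge20$. If $\mathrm{KM}(\psi)$ can be solved in time $O(\mathcal L^\gamma)$, then cliques of size $\lfloor A/10\rfloor$ in graphs with $N$ vertices can be detected in time $O(N^{C'\gamma})$.
\item[$ii)$] Let $\psi(t)/t\to\infty$ as $t\to0$. If $\mathrm{KM}(\psi)$ can be solved in time $O(\mathcal L^\gamma)$, then for every fixed $q$, cliques of size $q$ can be detected in time $O_q(N^{C'\gamma})$.
\item[$iii)$] Let $\psi(t)=t^\alpha$ with $0<\alpha<1$. Then $\mathrm{KM}(\psi)$ is NP-hard, even for samples having an elbow with $\beta=100$.
\end{itemize}
The reductions are deterministic, so they apply to randomized algorithms as well.
\end{thm}

The proof is in Section \ref{pf:lower}. As in \cite{Bai}, where the parameter is the dimension, two codepoints are made to select several vertices at once.

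Assume that the exponent needed to detect $q$-cliques is unbounded in $q$, even for randomized algorithms. This is a standard form of the hypothesis $\mathrm{FPT}\ne\mathrm W[1]$. If $\psi$ is concave, then $\psi(t)/t$ has a limit at $0$, and Corollary \ref{cor:regimes} and Theorem \ref{thm:lower} give a dichotomy:
\[
\mathrm{KM}(\psi)\text{ is solvable in randomized polynomial time}\iff\psi(t)=O(t).
\]
Moreover, by $i)$, the exponent in Corollary \ref{cor:regimes} has the right order in $A$, unless $q$-cliques can be detected in time $N^{o(q)}$.

\section{Conclusion}

The linear margin of \cite{Levrard18} was designed for statistical purposes, but it also marks the boundary of polynomial time among margin conditions. On the tractable side, Lloyd's algorithm with noise and restarts is enough, and for two balanced clusters its exponent is optimal up to a constant under the hypothesis on cliques just mentioned.

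We have not tried to optimize the constant $C$, which is large, or the factor $k/p$. It would be useful to know whether small cells can be handled at a cost of order $\log(1/p)$, and whether the minimal cell size can be dropped from the algorithm. It is also open how far the Gaussian noise in Theorem \ref{thm:erm} can be relaxed.

\section{Proofs}\label{sec:proofs}

For a minimizer $\hc$, $a\in C_i$ and $j\ne i$, we call $(a,j)$ a \emph{move}. Its price is
\[
g_j(a)=\|X_a-\hat c_j\|^2-\|X_a-\hat c_i\|^2\ \ge\ s_{\hc}(X_a)\,\|X_a-\hat c_j\|^2 ,
\]
with equality when $\hat c_j$ is the second nearest codepoint. Optimality is used through the following inequality.

\begin{lem}\label{lem:exchange}
Let $S\subset\{1,\dots,n\}$ be nonempty, with mean $\bar X_S$. For every $j$,
\[
|S|\,\|\bar X_S-\hat c_j\|^2\le\sum_{a\in S\setminus C_j}g_j(a)+\sum_{a\in C_j\setminus S}\min_{l\ne j}g_l(a).
\]
\end{lem}

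\begin{proof}
Assign the points of $S$ to $\hat c_j$, and those of $C_j\setminus S$ to their second nearest codepoint. The sum of squared distances increases by the right-hand side. Then replace $\hat c_j$ by $\bar X_S$. The sum decreases by the left-hand side, and it cannot end below its minimum.
\end{proof}

\subsection{Proof of Proposition \ref{prop:auto}}\label{pf:auto}

Let $i\ne j$ and $F\subset C_i$. Lemma \ref{lem:exchange} with $S=C_j\cup F$ gives
\begin{equation}\label{eq:subset}
\Bigl\|\sum_{a\in F}(X_a-\hat c_j)\Bigr\|^2\le n\sum_{a\in F}g_j(a).
\end{equation}
Taking a singleton for $F$ proves $i)$. In particular no point lies on a boundary.

Group the points according to their nearest and second nearest codepoints $(\hat c_i,\hat c_j)$. Within each group, let $\nu_a\ge1$ be the rank of $a$ by increasing price $g_j(a)$. Every point of $C_i$ satisfies $\langle X_a-\hat c_j,\hat c_i-\hat c_j\rangle\ge\|\hat c_i-\hat c_j\|^2/2$. Applying \eqref{eq:subset} to the first $\nu_a$ points of the group therefore yields
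\begin{equation}\label{eq:rank}
g_j(a)\ge\frac{\nu_a}{4n}\|\hat c_i-\hat c_j\|^2 .
\end{equation}
Since $\|X_a-\hat c_j\|\le(1+\rho_a)\|\hat c_i-\hat c_j\|$, we get from $i)$ and \eqref{eq:rank} that
\[
H(\hc)\le\sum_{a=1}^n\min\Bigl(1,\frac{4(1+\rho_a)^2}{\nu_a}\Bigr).
\]
There are fewer than $k^2$ groups, hence $ii)$. Let $V=n^{-1}\sum_a(1+\rho_a)^2$. Separating the ranks below and above $\nu=2\sqrt{nV}/k$ gives $H(\hc)\le k^2\nu+4nV/\nu=4k\sqrt{nV}$. By Minkowski's inequality, $\sqrt V\le1+\hat R_{dist}(\hc)^{1/2}/\hat B$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Let $K_\sigma(\bb)$ be the law of $L_\sigma(\bb)$. The first lemma bounds the cost of making a step from $\bb$ imitate a step from $\bc$.

\begin{lem}\label{lem:kl}
For codebooks $\bb,\bc$ in the span of the sample,
$\KL\bigl(K_\sigma(\bc)\,\|\,K_\sigma(\bb)\bigr)\le4\|\bb-\bc\|^2/\sigma^2$.
\end{lem}

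\begin{proof}
Set $h_j=(c_j-b_j)/\sigma$. Expanding the squares shows that the scores computed from $c_j$ with noise $(G_j,\xi_j)$ equal those computed from $b_j$ with noise
\begin{equation}\label{eq:shift}
\bigl(G_j+h_j,\ \xi_j+\|h_j\|^2+2\langle h_j,G_j\rangle\bigr).
\end{equation}
The divergence of a Laplace law shifted by $v$ from the unshifted law is $\chi(v)=|v|+e^{-|v|}-1$. The function $\chi$ is $1$-Lipschitz and $\chi(v)\le v^2/2$. By the chain rule, the divergence of the law of \eqref{eq:shift} from that of $(G_j,\xi_j)$ is
\[
\tfrac12\|h_j\|^2+\E\chi\bigl(\|h_j\|^2+2\langle h_j,G_j\rangle\bigr)\le\bigl(\tfrac12+1+2\bigr)\|h_j\|^2 .
\]
The output of a step is a function of the scores. Summing over $j$ and using the data processing inequality concludes the proof.
\end{proof}

The second lemma shows that a step started at $\hc$ removes the noise, up to an error that is summable over all levels.

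\begin{lem}\label{lem:denoise}
If $p\le\hat p_{min}$, then
\[
\sum_{r\ge1}\frac{\E\|L_{\sigma_r}(\hc)-\hc\|^2}{\sigma_r^2}\le\frac{270k}{p}\bigl(H(\hc)+\log k\bigr).
\]
\end{lem}

\begin{proof}
Consider one step from $\hc$ at level $\sigma$. For a move $(a,j)$ with $a\in C_i$, set
\[
e_j(a)=2\langle X_a-\hat c_j,G_j\rangle-2\langle X_a-\hat c_i,G_i\rangle .
\]
This is a centered Gaussian variable with variance at most $8\|X_a-\hat c_j\|^2$, and
\begin{equation}\label{eq:diff}
D_j(a)-D_i(a)=g_j(a)-\sigma e_j(a)+\sigma^2(\xi_j-\xi_i).
\end{equation}
Let $\Xi=\max_l\xi_l-\min_l\xi_l$. Give a move with price $g$ and noise $e$ the weight
\[
w=(4\sigma e-g)_++g\,\1\{g\le2\sigma^2\Xi\}.
\]
Call a set of moves \emph{affordable} if $\sum g\le\sigma\sum e+\sigma^2\Xi$. Such a set satisfies $\sum g\le\sum w$. Indeed, if $\sum g\le2\sigma^2\Xi$, then every price in the set is at most $2\sigma^2\Xi$. Otherwise $\sum g\le2\sigma\sum e$, which gives $\sum g\le\sum(4\sigma e-g)$.

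Fix $j$, and let $S_j$ be the set used by the algorithm. To $a\in S_j\setminus C_j$ we attach the move $(a,j)$. To $a'\in C_j\setminus S_j$ we attach the move $(a',l)$, where $l\ne j$ is the index of the smallest score of $a'$. We claim that these moves can be partitioned into affordable sets.

By \eqref{eq:diff}, each move $(a',l)$ is affordable by itself. If $S_j$ was not enlarged, so is each move $(a,j)$. If it was enlarged, then $|S_j|=m\le|C_j|$, so the points $a\in S_j\setminus C_j$ can be matched with distinct points $a'\in C_j\setminus S_j$. The regret of $a$ is at most that of $a'$. Hence, if $a\in C_i$,
\[
D_j(a)-D_i(a)\le D_j(a')-D_l(a').
\]
By \eqref{eq:diff}, this reads $g_j(a)+g_l(a')\le\sigma(e_j(a)+e_l(a'))+\sigma^2(\xi_i-\xi_l)$. The two moves form an affordable set, and the claim follows.

A move $(a,j)$ with $a\in C_i$ is attached only for the cells $i$ and $j$. Since $|S_j|\ge m$, Lemma \ref{lem:exchange} gives
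\begin{equation}\label{eq:weights}
m\,\|L_\sigma(\hc)-\hc\|^2\le2\sum_{\text{all moves}}w .
\end{equation}
To compute expectations we may use the same draw of $(G_j,\xi_j)_j$ at all levels. Let $w_r$ be the weight of a given move $(a,j)$ at level $\sigma_r$. Summing two geometric series,
\[
\sum_{r\ge1}\frac{w_r}{\sigma_r^2}\le\sum_{r:\,4\sigma_re>g}\frac{4e}{\sigma_r}+\sum_{r:\,2\sigma_r^2\Xi\ge g}\frac g{\sigma_r^2}\le\frac{32e_+^2}{g}+\frac83\,\Xi .
\]
We have $\E e_+^2\le4\|X_a-\hat c_j\|^2$ and $\E\Xi\le2\E\max_l|\xi_l|\le2(1+\log k)$. The expectation of the last display is thus at most $128/s_{\hc}(X_a)+6(1+\log k)$. Each point has $k-1$ moves and $H(\hc)\ge1$, so \eqref{eq:weights} gives the result.
\end{proof}

We now prove the theorem. Fix $T'\ge T$, and let $\Pb$ be the law of $(\bb^{(1)},\dots,\bb^{(T')})$. Let $\mathbb Q$ be the law under which the $\bb^{(r)}$ are independent, with laws $K_{\sigma_r}(\hc)$. We have $\|\bb^{(0)}-\hc\|^2\le k\sigma_1^2$ and $\sigma_{r+1}=\sigma_r/2$. The chain rule and the two lemmas give
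\begin{equation}\label{eq:total}
\KL(\mathbb Q\|\Pb)\le4\sum_{r=1}^{T'}\frac{\E_{\mathbb Q}\|\bb^{(r-1)}-\hc\|^2}{\sigma_r^2}\le4k+\frac{4320k}{p}\bigl(H(\hc)+\log k\bigr).
\end{equation}

A step from $\hc$ returns $\hc$ unless \eqref{eq:diff} is nonpositive for some move $(a,j)$. Write $\ell=\|X_a-\hat c_j\|\ge\hat B/2$, so that $g_j(a)\ge\ell^2/n$ by Proposition \ref{prop:auto}. For $\sigma\le\hat B/2$, Markov's inequality bounds the probability that \eqref{eq:diff} is nonpositive by
\[
n\,\frac{3\sigma\ell+2\sigma^2}{\ell^2}\le\frac{10n\sigma}{\hat B}.
\]
Let $E$ be the event that $\bb^{(r)}=\hc$ for $T\le r\le T'$. A union bound over moves and levels gives $\mathbb Q(E^c)\le20kn^2\sigma_T/\hat B\le1/2$. By the data processing inequality,
\[
\KL(\mathbb Q\|\Pb)\ge\mathbb Q(E)\log\frac1{\Pb(E)}-\log2 .
\]
Hence $\Pb(E)\ge\frac14e^{-2\KL(\mathbb Q\|\Pb)}$. Using \eqref{eq:total} and letting $T'\to\infty$ proves the theorem with $C=10^4$. \qed

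\subsection{Proofs of Theorem \ref{thm:erm} and Corollary \ref{cor:erm}}\label{pf:erm}

The following consistency result is classical (see \cite{Lember}). We recall the argument.

\begin{lem}\label{lem:consistency}
Assume that $P\|x\|^2<\infty$ and that the support of $P$ has more than $k$ points. Then $\mathcal M$ is nonempty and compact, $B>0$ and $p_{min}>0$. Almost surely, every sequence of empirical minimizers satisfies $d(\hc_n,\mathcal M)\to0$, $\liminf\hat B\ge B$ and $\liminf\hat p_{min}\ge p_{min}$.
\end{lem}

\begin{proof}
Let $R^*=\inf R_{dist}$. A codebook with fewer than $k$ distinct points has distortion larger than $R^*$, since adding a suitable point of the support improves it. Let $R_{dist}(\bc^{(n)})\to R^*$. By weak compactness, along a subsequence,
\[
\|x-c_j^{(n)}\|^2\to\|x-c_j\|^2+\beta_j\quad\text{for all }x\text{ and }j,
\]
where $\beta_j\in[0,\infty]$, and $\beta_j=0$ means that $c_j^{(n)}\to c_j$ in norm. By Fatou's lemma,
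$P\min_j(\|x-c_j\|^2+\beta_j)\le R^*\le P\min_j\|x-c_j\|^2$.
So the codepoints with $\beta_j=0$ already achieve $R^*$, and all the $\beta_j$ vanish. Thus every minimizing sequence has a subsequence converging to an element of $\mathcal M$.

In particular $\mathcal M$ is nonempty and compact, and $B>0$. The mass of an open cell is lower semicontinuous in the codebook. It is positive on $\mathcal M$, as otherwise a codepoint could be removed. Hence $p_{min}>0$.

Finally, $|\hat R_{dist}^{1/2}-R_{dist}^{1/2}|$ is uniformly bounded by the Wasserstein distance $W_2(P_n,P)$, which tends to $0$ almost surely. So $(\hc_n)$ is a minimizing sequence. The claim on $\hat p_{min}$ follows from the portmanteau theorem along convergent subsequences.
\end{proof}

We turn to the setting of Theorem \ref{thm:erm}. Let $Z'\sim\mathcal N(0,\Sigma/2)$, and for $z\in\mathcal H$ and $0<t\le1$ set
\[
\lambda(\bc,z,t)=t^{-1}\,\Pb\bigl(s_\bc(z+Z')\le t\bigr).
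\]

\begin{lem}\label{lem:slope}
Let $\bc^*\in\mathcal M$. There is a constant $K$ such that $\lambda(\bc,z,t)\le K(1+\|z\|^2)$ for all $z$, all $t$ and all $\bc$ in a neighborhood of $\bc^*$. For each $z$, $\lambda(\bc,z,t)$ has a limit as $(\bc,t)\to(\bc^*,0)$.
\end{lem}

\begin{proof}
Let $X=z+Z'$. Almost surely the distances $\|X-c_j\|$ are distinct. It is therefore enough to treat, for fixed $i\ne j$, the event that $X$ belongs to
\[
E=\{x:\ s_\bc(x)\le t,\ c_i\text{ is nearest to }x\text{ and }c_j\text{ is second nearest}\}.
\]
Let $u=c_i-c_j$ and $g=\|X-c_j\|^2-\|X-c_i\|^2$. The variable $g$ is Gaussian with variance $2\langle u,\Sigma u\rangle$, which is bounded below near $\bc^*$. Its density $\varphi$ is thus uniformly bounded. With $v=\Sigma u/(2\langle u,\Sigma u\rangle)$, the vector $X^\circ=X-gv$ is independent of $g$. It is Gaussian, and its support is the hyperplane bisecting $c_i$ and $c_j$.

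When $X\in E$, we have $0\le g\le2t\|X^\circ-c_j\|^2+2tg^2\|v\|^2$. So either $g\le4t\|X^\circ-c_j\|^2$, or $4tg\|v\|^2>1$. The second case has probability at most $16t^2\|v\|^4\E g^2\le Kt^2(1+\|z\|^2)$. Substituting $g=ty$, the first case contributes to $\lambda$ the amount
\[
\E\int_0^{4\|X^\circ-c_j\|^2}\1\{X^\circ+tyv\in E\}\,\varphi(ty)\,dy\ \le\ K(1+\|z\|^2).
\]
For $l\ne i,j$, the bisector of $c_l$ and $c_j$ differs from that of $c_i$ and $c_j$, so almost surely it does not contain $X^\circ$. By dominated convergence, the last expectation tends to
\begin{equation}\label{eq:face}
\varphi(0)\,\E\Bigl[\|X^\circ-c_j\|^2\,\1\bigl\{\|X^\circ-c_j\|<\|X^\circ-c_l\|\text{ for all }l\ne i,j\bigr\}\Bigr],
\end{equation}
evaluated at $\bc=\bc^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
Let $\bar X=Y+Z''$, with $Z''\sim\mathcal N(0,\Sigma/2)$ independent of $Y$. Then $P(s_\bc\le t)/t=\E\lambda(\bc,\bar X,t)$. For $\bc^*\in\mathcal M$, let $\lambda_\delta(z)$ be the supremum of $\lambda(\bc,z,t)$ over $\|\bc-\bc^*\|<\delta$ and $t\le\delta$. By Lemma \ref{lem:slope} and dominated convergence, $P(s_{\bc^*}\le t)/t$ has a finite limit as $t\to0$, and $\E\lambda_\delta(\bar X)$ decreases to this limit as $\delta\to0$. The limit is therefore locally bounded on the compact set $\mathcal M$, and $\kappa<\infty$.

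Fix $\varepsilon>0$ and $0<p<p_{min}$. Cover $\mathcal M$ by finitely many open balls centered in $\mathcal M$, each with a radius $\delta\le1$ such that $\E\lambda_\delta(\bar X)\le\kappa+\varepsilon$. Let $U$ be one of them. From now on, codebooks are considered up to relabeling. Set
\[
f(\bc,x)=\min\Bigl(1,\frac1{ns_\bc(x)}\Bigr)\1\{\bc\in U\}.
\]
For $n\ge1/\delta$, we have $\min(n,1/s)\le1/\delta+\int_{1/n}^\delta\1\{s\le t\}t^{-2}dt$. Hence, for all $\bc$ and $z$,
\begin{equation}\label{eq:onepoint}
\E f(\bc,z+Z')\le\frac{\delta^{-1}+\lambda_\delta(z)\log n}{n}.
\end{equation}

Write $X_a=Y_a+Z_a$. Almost surely, distinct partitions have distinct costs. Indeed, the difference of two costs is a nonzero polynomial in the coordinates of the $Z_a$ along one eigenvector of $\Sigma$, when everything else is fixed. In particular $\hc_n$ is unique.

Fix an integer $q\ge1$. Let $\Omega$ be the event that $\hc_n\in U$ and that all its cells have at least $pn+2q$ points. On $\Omega$, Proposition \ref{prop:auto} gives $H(\hc_n)=\sum_af(\hc_n,X_a)$. Since $f\le1$, on $\Omega$ we have
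\begin{equation}\label{eq:tuples}
(pn)^q\,\bigl(H(\hc_n)-q\bigr)_+^q\le\sum\ \prod_{r=1}^qf(\hc_n,X_{a_r})\,\1\{a_r\text{ and }a'_r\text{ share a cell}\},
\end{equation}
where the sum runs over all tuples $(a_1,a_1',\dots,a_q,a_q')$ of distinct indices.

Fix such a tuple. Among the partitions into $k$ cells that keep each pair $\{a_r,a'_r\}$ together, take the cheapest, and let $\tilde\bc$ be its codebook of means. If all the indicators in the product equal $1$, then $\tilde\bc=\hc_n$. For any partition that keeps the pairs together, replacing the two points of each pair by two copies of their midpoint preserves the means, and lowers the cost by an amount that does not depend on the partition. Thus $\tilde\bc$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by the $Y_a$, the sums $Z_{a_r}+Z_{a'_r}$, and the remaining $Z_a$. On the other hand,
\[
X_{a_r}=\bar X_r+Z'_r,\qquad\bar X_r=Y_{a_r}+\frac{Z_{a_r}+Z_{a'_r}}2,\qquad Z_r'=\frac{Z_{a_r}-Z_{a'_r}}2 .
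\]
The $\bar X_r$ are $\mathcal F$-measurable independent copies of $\bar X$. The $Z'_r$ are independent copies of $Z'$, independent of $\mathcal F$. Conditioning on $\mathcal F$ and using \eqref{eq:onepoint}, each term of the sum in \eqref{eq:tuples} has expectation at most
\[
\E\prod_{r=1}^qf(\tilde\bc,X_{a_r})\le n^{-q}\bigl(\delta^{-1}+(\kappa+\varepsilon)\log n\bigr)^q .
\]
There are at most $n^{2q}$ terms. Markov's inequality gives
\[
\limsup_{n\to\infty}\Pb\Bigl(\Omega\cap\Bigl\{H(\hc_n)>\frac{(1+\varepsilon)(\kappa+\varepsilon)}p\log n\Bigr\}\Bigr)\le(1+\varepsilon)^{-q}.
\]
By Lemma \ref{lem:consistency}, the union of the events $\Omega$ over the finitely many balls has probability tending to $1$. We sum over the balls and let $q\to\infty$. Since $\varepsilon>0$ and $p<p_{min}$ were arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:erm}]
By the law of large numbers, almost surely $\Delta=O(\sqrt n)$ and $\hat R_{dist}(\hc_n)\le P_n\|x\|^2=O(1)$. By Lemma \ref{lem:consistency}, eventually $m\le n\hat p_{min}$ and $\hat B\ge B/2$, and therefore $T\le\lceil3\log_2n\rceil$. Apply Theorem \ref{thm:main}, bounding $H(\hc_n)$ by Proposition \ref{prop:auto} $iii)$ or by Theorem \ref{thm:erm}.
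\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\begin{lem}\label{lem:reduction}
Consider a simple graph on $\{1,\dots,N\}$ and an integer $q\ge2$. Let $n_0=q(N+1)$, and let $W\ge100n_0^7$ be an integer. One can build, in time polynomial in $W$, a rational sample of size $n=2W+n_0$ with the following properties for $k=2$. It has an elbow with $\beta=100$. Every minimizer satisfies $\hat p_{min}\ge1/3$ and
\begin{equation}\label{eq:hardmargin}
P_n(s_{\hc}\le t)\le\min(10qt,\ n_0/n),\qquad0<t\le1/2 .
\end{equation}
From any optimal partition one can read off a $q$-clique, if the graph has one.
\end{lem}

\begin{proof}
\emph{Construction.} Let $L=N+1$. We use three mutually orthogonal families of vectors. The first consists of a unit vector $e$. The second consists of vectors $u_1,\dots,u_q$ with $\|u_a\|^2=q-1$ and $\langle u_a,u_b\rangle=-1$ for $a\ne b$, namely the rows of the signed incidence matrix of the complete graph on $q$ vertices. For either sign, the vectors $u_a\pm e$ are pairwise orthogonal, with squared norm $q$.

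The third family consists of $0/1$ vectors $\phi_a(y)$, for $1\le a\le q$ and $1\le y\le N$. Whenever $a\ne b$ and $y,y'$ are adjacent, we create one coordinate in which only $\phi_a(y)$ and $\phi_b(y')$ equal $1$. We then add private coordinates so that $\|\phi_a(y)\|^2=qN$. Set $\phi_a(0)=\phi_a(L)=0$. For $y_1,\dots,y_q\in\{0,\dots,L\}$, the integer
\[
\Psi(y_1,\dots,y_q)=\Bigl\|\sum_a\phi_a(y_a)\Bigr\|^2
\]
is at most $q^2N+q(q-1)$, with equality exactly when $y_1,\dots,y_q$ form a $q$-clique.

Let $\eta=1/(2n_0^2)$, $v_{a,r}=\phi_a(r)-\phi_a(r-1)$ and $\theta_r=q(L+1-2r)/2$. The sample consists of $W$ copies of $e$, $W$ copies of $-e$, and the $n_0$ points
\[
x_{a,r}=u_a+\eta\,v_{a,r}+\frac{\theta_r}W\,e,\qquad1\le a\le q,\quad1\le r\le L .
\]
Note that $\|v_{a,r}\|^2\le2n_0$, $|\theta_r|\le n_0/2$ and $\|x_{a,r}\|^2\le q$.

\medskip
\emph{Margin.} The codebook $(e,-e)$ has total cost at most $n_0(q+1)\le n_0^2$, whereas a single codepoint costs at least $2W$. This gives the elbow. It also forces every minimizer to have one codepoint within $1/10$ of $e$ and the other within $1/10$ of $-e$. Hence $\hat B\ge9/5$, $\hat p_{min}\ge1/3$, and the points $\pm e$ have relative margin larger than $1/2$.

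A point $x_{a,r}$ is within $2\sqrt q$ of both codepoints. If its relative margin is at most $t$, its price is at most $4qt$, and by \eqref{eq:rank} its rank is at most $5nqt$. There are two groups, so \eqref{eq:hardmargin} holds.

\medskip
\emph{Optimal partitions.} Consider a partition that separates the copies of $e$ from those of $-e$. Let $F_a$ be the set of $r$ such that $x_{a,r}$ is placed with $e$. Set $y_a=|F_a|$ and $w=\sum_a\sum_{r\in F_a}v_{a,r}$, so that $\eta\|w\|\le1/2$. Let $n_\pm$ be the number of points $x_{a,r}$ placed with $\pm e$, and let $z_\pm$ be the sum of $x_{a,r}\mp e$ over these points. The total cost is
\[
\Gamma-\frac4W\sum_a\sum_{r\in F_a}\theta_r-\frac{\|z_+\|^2}{W+n_+}-\frac{\|z_-\|^2}{W+n_-},
\]
where $\Gamma$ does not depend on the partition. Since $\sum_rv_{a,r}=0$, the vectors $z_+$ and $z_-$ are within $n_0^2/W$ of
\[
\sum_ay_a(u_a-e)+\eta w\qquad\text{and}\qquad\sum_a(L-y_a)(u_a+e)-\eta w .
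\]
All four vectors have norm at most $2n_0$. Therefore $W(\Gamma-\text{cost})$ differs by at most $16n_0^3/W<\eta^2$ from
\begin{align*}
J&=\sum_a\Bigl(4\sum_{r\in F_a}\theta_r+qy_a^2+q(L-y_a)^2\Bigr)+2\eta^2\|w\|^2\\
&=q^2L^2-4q\sum_a\Bigl(\sum_{r\in F_a}r-\sum_{r=1}^{y_a}r\Bigr)+2\eta^2\|w\|^2 .
\end{align*}
If $F_a=\{1,\dots,y_a\}$ for every $a$, then $w=\sum_a\phi_a(y_a)$ and $J=q^2L^2+2\eta^2\Psi(y_1,\dots,y_q)$. Otherwise $J\le q^2L^2-4q+1/2$. Since $\Psi$ takes integer values, every optimal partition is of the first kind and maximizes $\Psi$.
\end{proof}

We deduce the theorem. For $i)$, take $q=\lfloor A/10\rfloor$ and $W=100n_0^7$.

For $ii)$, choose $t_q\in(0,1/2]$ such that $\psi(t)\ge10qt$ on $(0,t_q]$, and take $W=100n_0^7+\lceil n_0/\psi(t_q)\rceil$. The first bound in \eqref{eq:hardmargin} gives the margin condition for $t\le t_q$, and the second gives it for $t\ge t_q$. In both $i)$ and $ii)$, the input length and the construction time are $O_q(N^{C'})$.

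For $iii)$, let $q\le N$ be part of the input, and take $W=100n_0^{7+\lceil1/(1-\alpha)\rceil}$. By Proposition \ref{prop:auto}, $P_n(s_{\hc}\le t)=0$ for $t<1/n$. For $t\ge1/n$, we have $n_0/n\le n^{-\alpha}\le t^\alpha$. This is a polynomial reduction from the clique problem. \qed

\end{document}
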